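\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\I{{\mathcal I}}
\def\cE{{\mathcal E}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\begin{center}
{\LARGE The order of the excess Shannon entropy\\[4pt] of non-Gaussian linear processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the joint Shannon entropy of $n$ consecutive observations of a one-sided linear process. The innovations are assumed to have a non-Gaussian density with finite entropy, a moment of order greater than two, and a Hellinger modulus of continuity that satisfies a Dini condition. Jumps and power singularities are allowed. For every nonzero square summable filter and every $n$, we determine the amount by which the joint entropy exceeds $n$ times the entropy rate, up to factors that depend only on the innovation law. The answer is the Gaussian excess plus the expected logarithm of a randomly weighted determinant. This gives a necessary and sufficient condition for the mutual information between past and future to be finite. The proof rests on a two-sided, dimension-free estimate of the deficit in the Zamir--Feder inequality.

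\vskip.2cm \noindent {\bf Keywords}: linear process, Shannon entropy, excess entropy, strong Szeg\H{o} theorem, entropy power inequality
\end{abstract}

\section{Introduction}

Let $Y$ be a random vector with density $f$. Its Shannon entropy \cite{Shannon} is
\[
S(Y)=-\int f(x)\log f(x)\,dx .
\]
We are concerned with the entropy of observations from the one-sided linear process
\begin{equation}\label{lp}
X_n=\sum_{i=0}^\infty a_i\eps_{n-i},
\end{equation}
where the $\eps_i$ are independent copies of a variable $\eps$ with mean zero, variance one and density $f_\eps$, and the real coefficients satisfy $0<\sum a_i^2<\infty$.

Fortune and Sang \cite{FS} showed that a kernel estimator of the marginal entropy $S(X_1)$ is consistent under short memory, and they asked what happens under long memory. The quadratic R\'enyi entropy of $X_1$ is treated in \cite{SSX,XX}. A marginal entropy is unchanged when the coefficients are permuted, so its value does not reflect the memory of the series. The uncertainty in the observed series is measured by the joint entropy $S(X_1,\dots,X_n)$, which is the subject of this paper.

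The leading term of the joint entropy goes back to Shannon's formula for the entropy gain of a filter. With $A(z)=\sum a_iz^i$ and $S_\eps=S(\eps)$, write
\begin{equation}\label{excess}
S(X_1,\dots,X_n)=n\,(S_\eps+\log g)+\cE_n,\qquad \log g=\frac1{2\pi}\int_{-\pi}^{\pi}\log|A(e^{it})|\,dt .
\end{equation}
The remainder $\cE_n$ is the \emph{excess entropy} of the block. Its growth is widely used as a measure of memory \cite{BNT,CF,DX,FR}. It also matters for estimation, because $\cE_n/n$ is the bias incurred when the entropy rate is approximated by $S(X_1,\dots,X_n)/n$.

For Gaussian innovations, $\cE_n$ is the second term in the logarithm of a Toeplitz determinant. The strong Szeg\H{o} theorem, in the form due to Golinskii and Ibragimov \cite{GI}, says exactly when it is bounded; see also Li \cite{Li} and the survey of Bingham \cite{Bingham}. For other innovations there is no such formula. Kanter \cite{Kanter} and Shepp, Slepian and Wyner \cite{SSW} used the leading term in (\ref{excess}) to study nonlinear prediction. Gorodetskii \cite{Gorodetskii} and Pham and Tran \cite{PT} gave sufficient conditions for the related property of mixing. We know of no published result that gives the order of $\cE_n$ for general non-Gaussian linear processes.

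Under conditions \textbf{D.1}--\textbf{D.3} below, we determine this order for all filters and all $n$. No summability, invertibility or regular variation of the coefficients is assumed. Two effects appear that are absent in the Gaussian case. First, the phase of the filter contributes, so that an uncorrelated process can have $\cE_n$ of order $\sqrt n$. Second, the smoothness of $f_\eps$ contributes. For fractionally integrated noise, $\cE_n$ has order $\log n$ with Laplace innovations and order $\log^3n$ with uniform or exponential innovations.

The main step concerns the inequality of Zamir and Feder \cite{ZF}, by which an orthogonal projection of $(\eps_i)$ of rank $n$ has entropy at least $nS_\eps$. Its equality cases were described by Rioul and Zamir \cite{RZ}. For $n=1$, Artstein, Ball, Barthe and Naor \cite{ABBN} bounded the deficit from below under a Poincar\'e inequality. We find the order of the deficit for every rank, with constants independent of the dimension. Stability results for the entropy power inequality such as \cite{CFP,EGK} ask how far the summands are from Gaussian. Here the law is fixed, and we ask how the deficit depends on the projection.

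We use the following notation. Mutual information is $\I(\cdot\,;\cdot)$, conditional entropy is $S(\cdot\,|\,\cdot)$, and $J(Y)=\int|\nabla f|^2/f$ is Fisher information. The letter $Z$ denotes a standard Gaussian variable or vector independent of everything else. For a matrix $M$, $\|M\|$ is the Hilbert--Schmidt norm and $M_{FF}$ is the principal submatrix with indices in $F$. The semidefinite order is written $\preceq$. Positive constants $c,C$ may change from line to line and, unless we say otherwise, depend only on the law of $\eps$. We write $x\asymp y$ if $cy\le x\le Cy$. The Hellinger modulus of the innovations is
\[
H(t)=\int\Big(\sqrt{f_\eps(x+t)}-\sqrt{f_\eps(x)}\Big)^2dx .
\]
Our \emph{density conditions} are as follows.
\begin{description}
\item[D.1] $\eps$ is not Gaussian, and $S_\eps$ is finite.
\item[D.2] $\E|\eps|^q<\infty$ for some $q>2$.
\item[D.3] $\int_0^tH(u)\,u^{-1}du\le CH(t)$ for $0<t\le1$.
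\end{description}
The Dini condition \textbf{D.3} holds whenever $H(t)\asymp|t|^\kappa$ near zero for some $\kappa\in(0,2]$. The case $\kappa=2$ is that of finite Fisher information. Uniform and exponential densities have $\kappa=1$, and a gamma density with shape less than two has $\kappa$ equal to its shape; see \cite[Chapters V and VI]{IH}.

Section 2 states the results and Section 3 proves them. The appendix records the known results on which the proofs rely.

\section{Main Results}

We begin with the quantities that depend on the filter. Let $\sigma_k^2$ be the mean squared error of the best linear predictor of $X_{k+1}$ from $X_1,\dots,X_k$, with $\sigma_0^2=\E X_1^2$. Then $\sigma_k\downarrow g$. Put
\[
\delta_k=\sqrt{1-g^2/\sigma_k^2},\qquad G_n=\sum_{k=0}^{n-1}\log\frac{\sigma_k}{g}.
\]
Thus $G_n$ is the value of $\cE_n$ for Gaussian innovations. Let $A=\Theta O$ be the factorization of $A$ into an inner function $\Theta(z)=\sum\theta_kz^k$ and an outer function $O$ with $O(0)=g$. The $\theta_k$ are real and $\sum\theta_k^2=1$. Put
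\[
\Lambda_n=\sum_{j,k\ge0}\theta_j^2\theta_k^2\min(|j-k|,n),
\]
and let $m$ be the least integer with $\sum_{k\le m}\theta_k^2\ge1/2$. If $A$ is outer, then $m=0$ and $\Lambda_n=0$. Let $K_n$ be the covariance matrix of the residuals of $\eps_{1-m},\dots,\eps_{n-m}$ after linear regression on $X_1,\dots,X_n$.

The innovation law enters through one random variable. Let $\xi$ have density
\[
u\longmapsto\frac1{2\pi}\Big|\int e^{iux}\sqrt{f_\eps(x)}\,dx\Big|^2 .
\]
By Plancherel's theorem, $H(t)=2\E(1-\cos t\xi)$ and $J(\eps)=4\E\xi^2$. For a positive semidefinite $n\times n$ matrix $K$, define
\[
\Phi(K)=\E\log\det(\Id+\Xi K\Xi),\qquad \Xi=\mathrm{diag}(\xi_1,\dots,\xi_n),
\]
where the $\xi_i$ are independent copies of $\xi$.

\begin{theorem}\label{thm1}
Assume \textbf{D.1}--\textbf{D.3}. There are constants $c,C>0$, depending only on the law of $\eps$, such that for every linear process (\ref{lp}) and every $n\ge1$,
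\[
c\,\big(G_n+\Phi(K_n)\big)\le\cE_n\le C\,\big(G_n+\Phi(K_n)\big).
\]
Moreover, $\cE_n=o(n)$ and $\cE_n=\I\big((X_t)_{t\le0};(X_1,\dots,X_n)\big)$.
\end{theorem}

\begin{corollary}\label{cor1}
Assume \textbf{D.1}, \textbf{D.2} and $J(\eps)<\infty$. Then, uniformly over all filters and all $n\ge1$,
\[
\cE_n\asymp G_n+\Lambda_n .
\]
The lower bound holds under \textbf{D.1} alone.
\end{corollary}

The next result is the counterpart of the strong Szeg\H{o} theorem.

\begin{corollary}\label{cor2}
Assume \textbf{D.1}--\textbf{D.3}. The mutual information between $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$ is finite if and only if $\Theta$ is a finite Blaschke product (possibly constant) and
\[
\sum_{k=0}^\infty H(\delta_k)<\infty .
\]
\end{corollary}

For the basic long memory model, the order of $\Phi(K_n)$ can be computed.

\begin{corollary}\label{cor3}
Assume \textbf{D.1}, \textbf{D.2} and $H(t)\asymp|t|^\kappa$ for $|t|\le1$, where $0<\kappa\le2$. Let $A(z)=(1-z)^{-d}$ with $0<d<1/2$. Then, for $n\ge2$ and with constants that may also depend on $d$,
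\[
\cE_n\asymp\log n\quad\text{if }\kappa=2,\qquad\qquad \cE_n\asymp\log^3n\quad\text{if }\kappa<2 .
\]
\end{corollary}

Behind Theorem \ref{thm1} is a statement that does not involve time. Let $U$ be a matrix with $n$ orthonormal rows and finitely or countably many columns. Let $P=U^TU$ be the associated projection, and put $Q=\Id-P$ and $\boldsymbol\eps=(\eps_i)$. Define
\[
\Delta(P)=S(U\boldsymbol\eps)-nS_\eps,\qquad \tau(P)=\sum_iP_{ii}Q_{ii}=\sum_{i\ne j}P_{ij}^2 .
\]
The Zamir--Feder inequality says that $\Delta(P)\ge0$.

\begin{theorem}\label{thm2}
Under \textbf{D.1}, $\Delta(P)\ge c\,\tau(P)$. Under \textbf{D.1}--\textbf{D.3}, if $F$ indexes $n$ largest diagonal entries of $P$, then
\[
\Delta(P)\asymp\Phi(Q_{FF}).
\]
If in addition $J(\eps)<\infty$, then $\Delta(P)\asymp\tau(P)$. The constants depend only on the law of $\eps$.
\end{theorem}

\begin{remark}
The case $n=1$ of Theorem \ref{thm2} describes the quantity estimated in \cite{FS}. Under \textbf{D.1}--\textbf{D.3}, if $\sum a_i^2=1$, then $S(X_1)-S_\eps\asymp H\big(\sqrt{1-\max_ia_i^2}\big)$. This uses (\ref{om1}) below.
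\end{remark}

\begin{remark}
The usual division into short and long memory does not decide whether $\cE_n$ is bounded. Let $1/A(z)=1-b\sum_{k\ge1}k^{-\beta}z^k$ with $\beta>1$ and $b>0$ small. This process has short memory in the sense of \cite{FS}, that is, $\sum|a_i|<\infty$ and $\sum a_i\ne0$. Since $|A|$ is bounded above and below on the disc, $\delta_k^2$ has the order of $\sum_{j>k}j^{-2\beta}$. By Corollary \ref{cor2}, $\cE_n$ is bounded for every $\beta>1$ with Laplace innovations, but only for $\beta>3/2$ with uniform innovations.

For the effect of phase, take the inner function $A(z)=\exp\{-(1+z)/(1-z)\}$. The process is uncorrelated and $G_n=0$. The tail $\sum_{k>j}\theta_k^2$ has order $j^{-1/2}$ \cite{NS}, so $\cE_n\asymp\sqrt n$ under the assumptions of Corollary \ref{cor1}.
\end{remark}

\begin{remark}
Our results give orders of magnitude and not limiting constants. Gaussian innovations must be excluded, since for them $\cE_n=G_n$ whatever $\Theta$ is. We do not know the order of $\cE_n$ in general when \textbf{D.2} or \textbf{D.3} fails.
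\end{remark}

\section{Proofs}

Put $\omega(t)=\E\log(1+t^2\xi^2)$. This is an increasing concave function of $t^2$ that vanishes at zero. Hence $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$, a fact we use without comment.

\begin{lemma}\label{lem1}
Assume \textbf{D.3} and let $0<\varrho<1$. For $|t|\le1$,
\begin{equation}\label{om1}
\omega(t)\asymp H(t)\asymp\E\min(1,t^2\xi^2),\qquad \sum_{k\ge0}\omega(\varrho^kt)\le C_\varrho\,\omega(t).
\end{equation}
For all $t$, $\omega(t)\le C(H(t)+t^2)$. The function $\Phi$ is continuous and increasing in the semidefinite order, $\Phi(\lambda K)\le\lambda\Phi(K)$ for $\lambda\ge1$, and
\begin{equation}\label{phi1}
\E\log\Big(1+\sum_i\xi_i^2K_{ii}\Big)\le\Phi(K)\le\sum_i\omega\big(\sqrt{K_{ii}}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $t>0$. Since $\int_0^t(1-\cos ux)u^{-1}du\asymp\log(1+t^2x^2)$, we have
\[
H(t)\le4\E\min(1,t^2\xi^2)\le C\omega(t),\qquad \omega(t)\asymp\int_0^tH(u)\,\frac{du}u .
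\]
For $t\le1$, \textbf{D.3} gives the first part of (\ref{om1}). By monotonicity,
\[
\sum_{k\ge1}\omega(\varrho^kt)\le C_\varrho\int_0^t\omega(u)\frac{du}u\le C_\varrho\int_0^tH(u)\frac{du}u\le C_\varrho\,\omega(t).
\]
For $t\ge1$ we have $\omega(t)\le t^2\omega(1)$. The bounds (\ref{phi1}) follow from $\det(\Id+M)\ge1+\tr M$ and Hadamard's inequality. Continuity follows by dominated convergence, and the other two properties hold for each fixed $\Xi$.
\end{proof}

The lower bound in the next lemma is the familiar Hellinger bound for mutual information; compare \cite{HO}.

\begin{lemma}\label{lem2}
Assume \textbf{D.1}. Let $V$ have finite variance and be independent of $\eps$, and let $V'$ be an independent copy of $V$. For every $q>2$,
\[
\tfrac12\E H(V-V')\le S(\eps+V)-S_\eps\le C_q\,\omega(\|V\|_q).
\]
\end{lemma}

\begin{proof}
The middle term is the expected relative entropy of $f_\eps(\cdot-V)$ with respect to the density $\bar f$ of $\eps+V$. It is therefore at least $\E\int(\sqrt{f_\eps(x-V)}-\sqrt{\bar f(x)})^2dx$. This is at least the variance of $\sqrt{f_\eps(\cdot-V)}$ in $L^2(\R)$, which equals $\frac12\E H(V-V')$.

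For the upper bound, let $f_t$ be the density of $\eps+tZ$. Fix $x$ and put $s=\sqrt{f_\eps(x-tZ)}$ and $s'=\sqrt{f_\eps(x-tZ')}$, where $Z'$ is an independent copy of $Z$. Then
\[
-tf_t'(x)=\E[Zs^2]=\tfrac12\E[(Z-Z')(s-s')(s+s')].
\]
By Cauchy--Schwarz, $t^2f_t'(x)^2\le f_t(x)\,\E[(Z-Z')^2(s-s')^2]$. Dividing by $f_t(x)$ and integrating gives
\begin{equation}\label{fisher}
t^2J(\eps+tZ)\le\E\big[(Z-Z')^2H(t(Z-Z'))\big]\le C\,\E\min(1,t^2\xi^2).
\end{equation}
De Bruijn's identity now yields
\begin{equation}\label{gauss}
S(\eps+tZ)-S_\eps=\int_0^tuJ(\eps+uZ)\,du\le C\omega(t).
\end{equation}

Write $\Ent(Y)=\E Y\log Y-\E Y\log\E Y$. We claim that for a random variable $Y\ge0$ and a constant $y\ge0$,
\begin{equation}\label{ent}
\Ent(Y^2)\le C_q\|Y-y\|_q^2 .
\end{equation}
Indeed, for any $b>0$ we have $\Ent(Y^2)\le b^2\E\varphi(Y/b)$, where
\[
\varphi(u)=u^2\log u^2-u^2+1\le C_q\big((u-1)^2+|u-1|^q\big).
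\]
If $\nu=\|Y-y\|_q>0$, take $b=y+\nu$. Then $b\ge\nu$ and $\|Y-b\|_q\le2\nu$, and (\ref{ent}) follows.

Now let $t=\|V\|_q$, which we may assume positive and finite. Let $r=\sqrt{f_t}$, and let $r^*$ be the uncentered Hardy--Littlewood maximal function of $r'$. Then $|r(x-V)-r(x)|\le|V|\,r^*(x)$, and $\int(r^*)^2\le C\int(r')^2\le CJ(\eps+tZ)$. By (\ref{ent}) and (\ref{fisher}),
\[
S(\eps+tZ+V)-S(\eps+tZ)=\int\Ent\big(r(x-V)^2\big)\,dx\le C_q\,t^2J(\eps+tZ)\le C_q\,\omega(t).
\]
Add (\ref{gauss}) and use $S(\eps+V)\le S(\eps+tZ+V)$.
\end{proof}

\begin{lemma}\label{lem3}
Assume \textbf{D.1}--\textbf{D.3}. For every set $F$ of $n$ column indices, $\Delta(P)\le C\,\Phi(Q_{FF})$.
\end{lemma}

\begin{proof}
Label the indices so that $F=\{1,\dots,n\}$, and write $\eps_F=(\eps_1,\dots,\eps_n)^T$. After multiplying $U$ on the left by an orthogonal matrix, we may assume that its columns in $F$ form the matrix $P_{FF}^{1/2}$. Then $W=U\boldsymbol\eps-\eps_F$ has covariance
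\[
\Sigma=2\big(\Id-P_{FF}^{1/2}\big)\preceq2Q_{FF},
\]
and $\eps_F+W/2$ is uncorrelated with $W$.

Fix a value of $\Xi$ and put $Y=\Xi W+Z$. Let $R$ be the residual of $W$ after linear regression on $Y$, and let $\mu_i=\E R_i^2$. Since $U\boldsymbol\eps-(\eps_F+R)$ is a function of $Y$,
\begin{equation}\label{up1}
S(U\boldsymbol\eps)=\I(U\boldsymbol\eps;Y)+S(U\boldsymbol\eps\,|\,Y)\le\tfrac12\log\det(\Id+\Xi\Sigma\Xi)+\sum_{i=1}^nS(\eps_i+R_i).
\end{equation}
Here we used $\I(U\boldsymbol\eps;Y)\le S(Y)-S(Z)$ and the Gaussian bound on $S(Y)$.

The variable $\eps_i+W_i/2$ is uncorrelated with $R_i$, so $\E\eps_iR_i=-\mu_i/2$. Therefore $\eps_i+R_i$ has variance one and
\[
\eps_i+R_i=(1-\mu_i/2)\,\eps_i+V_i,
\]
where $V_i$ is a linear form in $Z$ and the other innovations, with $\E V_i^2\le\mu_i$. By \textbf{D.2} and the Marcinkiewicz--Zygmund inequality, $\|V_i\|_q\le C\sqrt{\mu_i}$. If $\mu_i\le1$, scaling and Lemma \ref{lem2} give
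\begin{equation}\label{up2}
S(\eps_i+R_i)\le S_\eps+C\omega(\sqrt{\mu_i}).
\end{equation}
If $\mu_i>1$, then (\ref{up2}) holds because the left side is at most $\frac12\log(2\pi e)$.

Let $\nu_i\ge\mu_i$ be the residual variance of $W_i$ after linear regression on $Y_1,\dots,Y_{i-1}$. It depends only on $\xi_1,\dots,\xi_{i-1}$. Gram--Schmidt orthogonalization of $Y$ gives $\det(\Id+\Xi\Sigma\Xi)=\prod_i(1+\xi_i^2\nu_i)$. Averaging over $\Xi$, we obtain
\[
\sum_i\E\omega(\sqrt{\mu_i})\le\sum_i\E\omega(\sqrt{\nu_i})=\sum_i\E\log(1+\xi_i^2\nu_i)=\Phi(\Sigma).
\]
With (\ref{up1}) and (\ref{up2}), this shows that $\Delta(P)\le C\Phi(\Sigma)\le2C\Phi(Q_{FF})$.
\end{proof}

\noindent\textbf{Note.} In Lemmas \ref{lem4} and \ref{lem6} we may assume that $U$ has finitely many columns. To see this, let $U_N$ consist of the first $N$ columns, and let $P_N$ be the projection onto its row space. Then $U_NU_N^T\to\Id$ and $\|P_N-P\|\to0$. Adding an independent vector does not decrease entropy, so
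\[
\Delta(P)\ge\Delta(P_N)+\tfrac12\log\det(U_NU_N^T)
\]
for large $N$. Hence $\Delta(P)\ge\limsup_N\Delta(P_N)$, while $\tau$ and $\Phi$ are continuous.

\medskip
The next proof tests the score against divergences of vector fields tangent to the kernel of $U$. This device comes from the variational formula for Fisher information in \cite{BBN,ABBN}.

\begin{lemma}\label{lem4}
Under \textbf{D.1}, $\Delta(P)\ge c\,\tau(P)$.
\end{lemma}

\begin{proof}
Let $Y_i=\eps_i+\sqrt tZ_i$ have density $p_t$. Put $\rho=-p_t'/p_t$ and $\boldsymbol\rho=(\rho(Y_i))_i$. The corresponding score of $UY$ is $\E[U\boldsymbol\rho\,|\,UY]$, so
\[
D_t:=nJ(Y_1)-J(UY)=\E\big|U\boldsymbol\rho-\E[U\boldsymbol\rho\,|\,UY]\big|^2 .
\]
By de Bruijn's identity and the Zamir--Feder inequality at time $2$, $\Delta(P)\ge\frac12\int_0^2D_t\,dt$.

Let $\phi$ be smooth and compactly supported, with $\E\phi(Y_1)=0$. Put $\chi=\phi\rho-\phi'$. Integration by parts gives $\E\chi(Y_1)=0$ and $b:=\E(\chi\rho)(Y_1)=\E(\phi\rho')(Y_1)$. Define
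\[
\zeta_i=\phi(Y_i)(Q\boldsymbol\rho)_i-Q_{ii}\phi'(Y_i)=Q_{ii}\chi(Y_i)+\phi(Y_i)\sum_{k\ne i}Q_{ik}\rho(Y_k).
\]
For smooth compactly supported $\psi$ on $\R^n$, another integration by parts gives
\[
\E[\zeta_i\psi(UY)]=\E\big[\phi(Y_i)\,(QU^T\nabla\psi(UY))_i\big]=0,
\]
since $QU^T=0$. Thus $\E[\zeta\,|\,UY]=0$.

The variables $\phi(Y_i)$, $\chi(Y_i)$ and $\rho(Y_i)$ are centered. By independence, $\E\zeta_i\rho(Y_l)$ equals $bQ_{ii}$ if $l=i$ and zero otherwise. Hence $\E\langle U\zeta,U\boldsymbol\rho\rangle=b\,\tau(P)$. Also,
\[
\E|U\zeta|^2\le2\E\chi^2\sum_iP_{ii}Q_{ii}^2+2\E\phi^2\,\E\rho^2\sum_{i\ne k}Q_{ik}^2\le2\big(\E\chi^2+t^{-1}\E\phi^2\big)\tau(P),
\]
where the functions are evaluated at $Y_1$ and we used $J(Y_1)\le1/t$. Cauchy--Schwarz now gives
\begin{equation}\label{Dt}
D_t\ge\frac{b^2}{2(\E\chi^2+t^{-1}\E\phi^2)}\,\tau(P).
\end{equation}
At $t=1$ the density $p_t$ is smooth, positive and not Gaussian, so $\rho'$ is not constant. We can therefore choose $\phi$ with $b\ne0$. For $t$ near $1$, subtract a multiple of a fixed nonnegative bump function from $\phi$ to keep its mean zero. The coefficient in (\ref{Dt}) is then continuous in $t$, positive at $t=1$, and independent of $P$. Integrating in $t$ proves the lemma.
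\end{proof}

To sharpen this bound, we express $\Delta(P)$ through the posterior entropy in a linear regression.

\begin{lemma}\label{lem5}
Let $e=(e_1,\dots,e_N)$ have independent coordinates, each with finite variance and with finite entropy $S_\eps$. Let $M$ be an $N\times k$ matrix of rank $k$, and let the rows of $U$ form an orthonormal basis of the orthogonal complement of its range. If $\beta\sim N(0,\lambda^2\Id_k)$ is independent of $e$, then
\[
S(\beta\,|\,M\beta+e)=kS_\eps-\tfrac12\log\det(M^TM)-\big[S(Ue)-(N-k)S_\eps\big]-\eta_\lambda,
\]
where $\eta_\lambda\ge0$ and $\eta_\lambda\to0$ as $\lambda\to\infty$. In particular,
\begin{equation}\label{post}
S(\beta\,|\,M\beta+e)\le kS_\eps-\tfrac12\log\det(M^TM).
\end{equation}
\end{lemma}

\begin{proof}
Let $L=(M^TM)^{-1}M^T$. Observing $M\beta+e$ is equivalent to observing $(\beta+Le,Ue)$. Therefore
\[
S(\beta\,|\,M\beta+e)=S(Le\,|\,\beta+Le,Ue)=S(Le\,|\,Ue)-\eta_\lambda,
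\]
where $\eta_\lambda=\I(Le;\beta+Le\,|\,Ue)$. We have $\eta_\lambda\le S(\beta+Le)-S(\beta)$, which tends to zero by the Gaussian bound. A linear change of variables gives $S(Le,Ue)=NS_\eps-\frac12\log\det(M^TM)$, and the identity follows. The bracket is nonnegative by the Zamir--Feder inequality.
\end{proof}

\begin{lemma}\label{lem6}
Assume \textbf{D.1} and \textbf{D.3}. For every finite set $F$ of column indices,
\[
\Phi(Q_{FF})\le C\big(\Delta(P)+\tr Q_{FF}\big).
\]
\end{lemma}

\begin{proof}
Let $U$ have $N$ columns. We may assume that $k=N-n\ge1$, since otherwise $Q=0$. Write $Q=VV^T$, where $V$ is $N\times k$ with orthonormal columns, and let $V_T$ denote the rows of $V$ with indices in $T$. With $\beta$ as in Lemma \ref{lem5}, put
\[
W=V\beta,\qquad Y=W+\boldsymbol\eps,\qquad\Delta_\lambda=kS_\eps-S(\beta\,|\,Y).
\]
By that lemma, $\Delta_\lambda\to\Delta(P)$ as $\lambda\to\infty$. Let $Y_{-i}$ be $Y$ without its $i$th coordinate, and put $\iota_i=S(Y_i\,|\,Y_{-i})-S_\eps\ge0$.

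\emph{Step 1: deleting observations.} Let $T\subset F$ satisfy $\det P_{TT}>0$. We have
\[
\det(V_{T^c}^TV_{T^c})=\det(\Id-V_T^TV_T)=\det P_{TT}.
\]
The chain rule and (\ref{post}) give
\begin{equation}\label{del}
\sum_{i\in T}\iota_i\le S(Y_T\,|\,Y_{T^c})-|T|S_\eps=S(\beta\,|\,Y_{T^c})-S(\beta\,|\,Y)\le\Delta_\lambda-\tfrac12\log\det P_{TT}.
\end{equation}
Choose $T\subset F$ at random with probability $\det P_{TT}/\det(\Id+P_{FF})$. Since $0\preceq P_{FF}\preceq\Id$,
\[
\P(i\in T)=\big(P_{FF}(\Id+P_{FF})^{-1}\big)_{ii}\ge P_{ii}/2,\qquad \log\det(\Id+P_{FF})\ge(\log2)\tr P_{FF}.
\]
The discrete entropy of $T$ is at most $|F|\log2$. Hence
\[
\E[-\log\det P_{TT}]\le|F|\log2-\log\det(\Id+P_{FF})\le\tr Q_{FF}.
\]
Averaging (\ref{del}) over $T$, we obtain
\begin{equation}\label{iota}
\sum_{i\in F}P_{ii}\,\iota_i\le2\Delta_\lambda+\tr Q_{FF}.
\end{equation}

\emph{Step 2: adding observations.} Let $e_i$, $i\in F$, be new independent variables with density $p(x)$ proportional to $(\gamma^2+x^2)^{-2}$. They have finite variance, and we choose $\gamma$ so that $S(e_i)=S_\eps$. If $\eta$ is independent of $e_i$ and has finite variance, then $S(e_i+\eta)\le-\E\log p(e_i+\eta)$. By Jensen's inequality in $e_i$ and the symmetry of $p$,
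\begin{equation}\label{student}
S(e_i+\eta)-S_\eps\le2\E\log\frac{\gamma^2+(e_i+\eta)^2}{\gamma^2+e_i^2}\le2\E\log(1+\eta^2/\gamma^2).
\end{equation}
Fix a value of $\Xi$ and put $\widetilde Y_i=\xi_iW_i+e_i$ for $i\in F$. The design matrix $M$ of the combined observations $(Y,\widetilde Y)$ satisfies
\[
\det(M^TM)=\det(\Id+V_F^T\Xi^2V_F)=\det(\Id+\Xi Q_{FF}\Xi).
\]
By (\ref{post}),
\[
\tfrac12\log\det(\Id+\Xi Q_{FF}\Xi)\le\Delta_\lambda+\I(\beta;\widetilde Y\,|\,Y)\le\Delta_\lambda+\sum_{i\in F}\big[S(\widetilde Y_i\,|\,Y)-S_\eps\big].
\]
Let $W_i'$ be any square integrable function of $Y$ and of independent auxiliary randomness. Then $S(\widetilde Y_i\,|\,Y)\le S(e_i+\xi_i(W_i-W_i'))$. Using (\ref{student}) and averaging over $\Xi$, we find
\begin{equation}\label{add}
\tfrac12\Phi(Q_{FF})\le\Delta_\lambda+C\sum_{i\in F}\E\,\omega(W_i-W_i').
\end{equation}

\emph{Step 3: the choice of $W_i'$.} If $P_{ii}<1/2$, take $W_i'=(QY)_i$. Then $W_i'-W_i=(Q\boldsymbol\eps)_i$ has variance $Q_{ii}\in(1/2,1]$. By Jensen's inequality,
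\[
\E\omega(W_i-W_i')\le\omega(1)\le CQ_{ii}.
\]
If $P_{ii}\ge1/2$, draw $W_i'$ from the conditional law of $W_i$ given $Y_{-i}$. Since $\eps_i$ is independent of $(W_i,Y_{-i})$, Lemma \ref{lem2} applied conditionally gives $\E H(W_i-W_i')\le2\iota_i$. The least squares estimator of $W_i$ from $Y_{-i}$ has mean squared error $Q_{ii}/P_{ii}\le2Q_{ii}$. Thus $\E(W_i-W_i')^2=2\E\,\mathrm{Var}(W_i\,|\,Y_{-i})\le4Q_{ii}$. By Lemma \ref{lem1},
\[
\E\omega(W_i-W_i')\le C(P_{ii}\,\iota_i+Q_{ii}).
\]
Insert these bounds in (\ref{add}), apply (\ref{iota}), and let $\lambda\to\infty$.
\end{proof}

We now return to the linear process. Identify $\eps_{n-j}$ with the function $z^j$ on the unit circle. Then $X_{n-j}$ corresponds to $z^jA$, and the span of $X_1,\dots,X_n$ corresponds to $A\mathcal P_n$, where $\mathcal P_n$ is the space of polynomials of degree less than $n$. Let $P$ be the projection onto $A\mathcal P_n$, and let $F=\{m,\dots,m+n-1\}$. Then $K_n=Q_{FF}$.

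\begin{lemma}\label{lem7}
Under \textbf{D.1} and with this notation,
\[
\cE_n=G_n+\Delta(P),\qquad\Lambda_n\le2\tau(P)+8G_n,\qquad\tr K_n\le4(G_n+\Lambda_n).
\]
\end{lemma}

\begin{proof}
The covariance matrix of $(X_1,\dots,X_n)$ has determinant $\prod_{k<n}\sigma_k^2$. Standardizing this vector gives the first identity.

The linear process with filter $O$ has the same covariances as $X$. Its first $n$ values equal $L((\eps_1,\dots,\eps_n)^T+W)$, where $L$ is lower triangular with diagonal entries $g$, and $W$ is linear in $(\eps_t)_{t\le0}$. Let $\Gamma$ be the covariance of $W$, and let $K_n^O$ be the matrix $K_n$ for the filter $O$. Then
\begin{equation}\label{outer}
\det(\Id+\Gamma)=e^{2G_n},\qquad K_n^O=\Gamma(\Id+\Gamma)^{-1}.
\end{equation}
In particular $\tr K_n^O\le2G_n$.

Two projections of rank $n$ satisfy $\|P_1-P_2\|^2=2(n-\tr P_1P_2)$. So the squared distance between the projections onto $O\mathcal P_n$ and $\mathcal P_n$ is $2\tr K_n^O$. Let $P'$ be the projection onto $\Theta\mathcal P_n$. Since multiplication by $\Theta$ is unitary on $L^2$ of the circle,
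\[
\|P-P'\|^2\le4G_n .
\]
The functions $z^j\Theta$ are orthonormal, so $P'_{ii}=\sum_{j=0}^{n-1}\theta_{i-j}^2$, with $\theta_k=0$ for $k<0$. It follows that
\[
\tau(P')=n-\sum_i(P'_{ii})^2=n-\sum_{j,k}\theta_j^2\theta_k^2\,(n-|j-k|)_+=\Lambda_n .
\]
Since $\sqrt\tau$ is the Hilbert--Schmidt norm of the off-diagonal part, $\sqrt{\Lambda_n}\le\sqrt{\tau(P)}+2\sqrt{G_n}$. This gives the second claim.

Let $\Pi$ be the coordinate projection onto $F$. Then
\[
\|P'-\Pi\|^2=2\sum_k\theta_k^2\min(|k-m|,n)\le4\Lambda_n .
\]
The inequality holds because, for each $k$, the indices $j$ with $|j-k|\ge|m-k|$ carry at least half of the mass $\sum\theta_j^2$. Finally, $\tr K_n=\frac12\|P-\Pi\|^2\le\|P-P'\|^2+\|P'-\Pi\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Lemmas \ref{lem7} and \ref{lem3} give $\cE_n\le G_n+C\Phi(K_n)$. Lemmas \ref{lem7} and \ref{lem4} give
\begin{equation}\label{low}
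G_n+\Lambda_n\le C\cE_n,
\end{equation}
and hence $\tr K_n\le C\cE_n$. By Lemma \ref{lem6}, $\Phi(K_n)\le C(\Delta(P)+\tr K_n)\le C\cE_n$. This proves the two-sided bound.

We have $G_n=o(n)$ because $\sigma_k\to g$, and $\Lambda_n=o(n)$ by dominated convergence. So $\tr K_n=o(n)$. By (\ref{phi1}) and concavity,
\[
\Phi(K_n)\le n\,\omega\big(\sqrt{n^{-1}\tr K_n}\big)=o(n).
\]
Thus $\cE_n=o(n)$. By stationarity the increments $\cE_{l+1}-\cE_l$ are nonincreasing, so they tend to zero. As $l\to\infty$,
\[
\I\big((X_{1-l},\dots,X_0);(X_1,\dots,X_n)\big)=\cE_l+\cE_n-\cE_{l+n}\longrightarrow\cE_n,
\]
which proves the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
The lower bound is (\ref{low}), whose proof used only \textbf{D.1}. If $J(\eps)<\infty$, then $H(t)\sim t^2\E\xi^2$ as $t\to0$, so \textbf{D.3} holds. Also $\Phi(K_n)\le\E\xi^2\,\tr K_n\le J(\eps)(G_n+\Lambda_n)$. Apply Theorem \ref{thm1}.
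\end{proof}

In the next two proofs, constants may also depend on the filter.

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
The mutual information in question is $\sup_n\cE_n$. If it is finite, then (\ref{low}) shows that $G_n$ is bounded and $\sum k\theta_k^2<\infty$. The latter means that $\Theta$ is a finite Blaschke product. On the other hand, if $\sum H(\delta_k)<\infty$, then $\sum\delta_k^2<\infty$ because $H(t)\ge ct^2$ on $[0,1]$, and again $G_n$ is bounded. In both directions we may therefore assume that $G_n$ is bounded and that $\Theta$ is a finite Blaschke product.

For $j\in\Z$, let $r_j$ and $r_j^O$ be the distances from $z^j$ to $A\mathcal P_n$ and to $O\mathcal P_n$. These are at most one. The diagonal entries of $K_n$ are $r_j^2$, $j\in F$. Put
\[
R_n=\sum_{j\in F}\omega(r_j),\qquad R_n^O=\sum_{j=0}^{n-1}\omega(r_j^O).
\]

First, $\Phi(K_n)$ is bounded if and only if $R_n$ is. One direction is the upper bound in (\ref{phi1}). For the other, the sum $\sum_{j\in F}\min(1,\xi_j^2r_j^2)$ has mean comparable to $R_n$ by (\ref{om1}), and its variance is at most its mean. If $R_n\to\infty$ along a subsequence, this sum tends to infinity in probability. Then $\Phi(K_n)\to\infty$ along that subsequence, by the lower bound in (\ref{phi1}).

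Next, $R_n$ is bounded if and only if $R_n^O$ is. Since multiplication by $\Theta$ is unitary,
\[
r_j\le\sum_k|\theta_k|\,r^O_{j-k},\qquad r_j^O\le\sum_k|\theta_k|\,r_{j+k}.
\]
We have $|\theta_k|\le C\varrho^{2k}$ for some $\varrho\in(0,1)$. So for $0\le x_k\le1$,
\[
\omega\Big(\sum_k|\theta_k|x_k\Big)\le C\omega\Big(\sup_k\varrho^kx_k\Big)\le C\sum_k\omega(\varrho^kx_k).
\]
When we sum over $j$, at most $k+m$ of the shifted indices leave the range of summation for each $k$. By (\ref{om1}),
\[
R_n\le CR_n^O+C\sum_k(k+m)\,\omega(\varrho^k),
\]
and the same holds with $R_n$ and $R_n^O$ exchanged. The last series converges, since two applications of (\ref{om1}) give $\sum_l\sum_{k\ge l}\omega(\varrho^k)<\infty$.

Finally, consider the process with filter $O$, and let $1\le i\le n$. The variable $\eps_i$ is orthogonal to its first $i-1$ values and has covariance $g$ with the $i$th. So the distance from $\eps_i$ to the span of the first $i$ values is $\delta_{i-1}$, and $r^O_{n-i}\le\delta_{i-1}$. That span contains $\eps_i+W_i$, whence $\Gamma_{ii}\ge\delta_{i-1}^2$. By (\ref{outer}), $K_n^O\succeq e^{-2G_n}\Gamma$. Therefore
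\[
e^{-G_n}\delta_{i-1}\le r^O_{n-i}\le\delta_{i-1}.
\]
Thus $R_n^O$ is bounded if and only if $\sum\omega(\delta_k)<\infty$. The result follows from (\ref{om1}) and Theorem \ref{thm1}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor3}}]
The filter is outer, and its partial autocorrelations are $d/(k-d)$ \cite{Hosking}. Hence $G_n\asymp\log n$, and the case $\kappa=2$ follows from Corollary \ref{cor1}.

Let $\kappa<2$. By (\ref{om1}), $\E\min(1,\xi^2/x^2)\asymp x^{-\kappa}$ for $x\ge1$. This gives $\P(|\xi|>x)\le Cx^{-\kappa}$, and then, for $0<\eta<1$,
\[
cx^{-\kappa}\le\P(|\xi|>\eta x)+C\eta^{2-\kappa}x^{-\kappa}.
\]
Taking $\eta$ small shows that $\P(|\xi|>x)\asymp x^{-\kappa}$ for $x\ge1$.

Write $(1-z)^d=\sum\pi_kz^k$. In (\ref{outer}) we have $\Gamma=BB^T$, where for $1\le i\le n$ and $j\ge0$,
\[
B_{ij}=\sum_{k<i}\pi_ka_{i+j-k}=\frac{u_iv_j}{i+j},\qquad u_i=\sum_{k<i}\pi_k\asymp i^{-d},\quad v_j=(j+1)a_{j+1}\asymp(j+1)^d .
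\]
The closed form follows by induction on $i$ from $B_{i+1,j-1}=B_{ij}+\pi_ia_j$, using $\pi_i=-du_i/i$ and $v_j=(j+d)a_j$. Since $d<1/2$, Schur's test with weights $i^{-1/2}$ and $(j+1)^{-1/2}$ bounds the operator norm of $B$ uniformly in $n$. Hence $\Phi(K_n)\asymp\Phi(\Gamma)$. It remains to show that $\Phi(\Gamma)\asymp\log^3n$ for large $n$.

For the upper bound, consider the block of rows $l\le i<2l$, where $l$ is a power of two. Its Hilbert--Schmidt norm is at most $C$. Expanding $1/(i+j)$ in a geometric series about $i=3l/2$ gives an approximation of rank at most $r$ with entrywise error at most $3^{-r}B_{ij}$. So the $(r+1)$st singular value of the block is at most $C3^{-r}$. The value of $\Phi$ on the corresponding diagonal block of $\Gamma$ is then at most
\[
\E\sum_{r\ge0}\log\Big(1+C9^{-r}\max_{l\le i<2l}\xi_i^2\Big)\le C\,\E\log^2\Big(2+\max_{l\le i<2l}|\xi_i|\Big)\le C\log^2(2l).
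\]
Fischer's determinant inequality gives $\Phi(\Gamma)\le C\log^3n$.

For the lower bound, put $L=\log n$ and fix $b$ with $\pi^2/b<1/\kappa-1/2$. For $1\le k\le N=\lfloor L^2/(4b)\rfloor$, let $t_k=L/2+kb/L$. Let $D_k$ be the set of integers in $[e^{t_k},e^{t_k}(1+L^{-4})]$. For large $n$ these are disjoint subsets of $\{1,\dots,n\}$, and $\log|D_k|=t_k+O(\log L)$. Let $i_k$ maximize $|\xi_i|$ over $D_k$. With probability at least $1-Ne^{-cL}$, we have $|\xi_{i_k}|\ge(|D_k|/L)^{1/\kappa}$ for every $k$.

For any choice of $j_k\in D_k$, Cauchy's determinant formula gives
\[
|\det(B_{i_kj_l})_{k,l}|=\prod_kB_{i_kj_k}\prod_{l<k}\frac{(i_k-i_l)(j_k-j_l)}{(i_k+j_l)(i_l+j_k)} .
\]
Here $B_{i_kj_k}\asymp e^{-t_k}$, and each factor of the second product is $\tanh^2((t_k-t_l)/2)\,(1+O(L^{-3}))$. The function $-\log\tanh(u/2)$ is decreasing on $(0,\infty)$ and has integral $\pi^2/4$. Therefore
\[
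\log|\det(B_{i_kj_l})_{k,l}|\ge-\sum_kt_k-\frac{\pi^2NL}{2b}-O(L^2).
\]
Now $\det(\Id+\Xi\Gamma\Xi)$ is at least the principal minor of $\Xi\Gamma\Xi$ with indices $i_1,\dots,i_N$. Expand this minor by the Cauchy--Binet formula and keep the $\prod_k|D_k|$ terms just estimated. On the event above,
\begin{align*}
\log\det(\Id+\Xi\Gamma\Xi)&\ge\Big(\frac2\kappa-1\Big)\sum_kt_k-\frac{\pi^2NL}b-O(L^2\log L)\\
&\ge\Big(\frac1\kappa-\frac12-\frac{\pi^2}b\Big)NL-O(L^2\log L).
\end{align*}
The left side is always nonnegative, so $\Phi(\Gamma)\ge cL^3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
The first assertion is Lemma \ref{lem4}. Since $\tr P=n=|F|$,
\[
\tr Q_{FF}=\sum_{i\in F}Q_{ii}=\sum_{i\notin F}P_{ii}.
\]
By the choice of $F$, either $P_{ii}\ge1/2$ for all $i\in F$, or $Q_{ii}\ge1/2$ for all $i\notin F$. In both cases $\tr Q_{FF}\le2\tau(P)\le C\Delta(P)$. Lemmas \ref{lem3} and \ref{lem6} now give $\Delta(P)\asymp\Phi(Q_{FF})$. If $J(\eps)<\infty$, then $\Phi(Q_{FF})\le\E\xi^2\,\tr Q_{FF}\le C\tau(P)$, which proves the last assertion.
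\end{proof}

\section{Appendix}

We collect here the known results used above.

\paragraph{Entropy.} The following facts can be found in \cite{CT}. Entropy obeys the chain rule. It does not increase under conditioning and does not decrease when an independent vector is added. For invertible $M$, $S(MY)=S(Y)+\log|\det M|$. A vector with covariance $\Sigma$ has entropy at most $\frac12\log\det(2\pi e\Sigma)$, which we call the Gaussian bound.

\begin{theorem}[Zamir and Feder \cite{ZF}]
Let $e_1,\dots,e_N$ be independent, with finite variances and entropies. Let $e_1^*,\dots,e_N^*$ be independent Gaussian variables with $S(e_i^*)=S(e_i)$. Then $S(Ue)\ge S(Ue^*)$ for every matrix $U$ of full row rank.
\end{theorem}

\noindent If $U$ has $n$ orthonormal rows and every $e_i$ has entropy $S_\eps$, this reads $S(Ue)\ge nS_\eps$.

De Bruijn's identity states that a random vector $Y$ with finite variance and entropy satisfies
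\[
S(Y+\sqrt T Z)-S(Y)=\frac12\int_0^TJ(Y+\sqrt tZ)\,dt .
\]
In dimension one, $J(Y+\sqrt tZ)\le1/t$. The score of an orthogonal projection of a vector with finite Fisher information is the conditional expectation of the projected score. See \cite{CS} for these facts.

\paragraph{Linear forms.} If the $\zeta_j$ are independent and centered and $q\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum c_j\zeta_j\|_q\le C_q\sup_j\|\zeta_j\|_q\,(\sum c_j^2)^{1/2}$.

\paragraph{Determinantal subsets.} For a positive semidefinite matrix $M$, the numbers $\det M_{TT}/\det(\Id+M)$ form a probability distribution on subsets $T$ of the index set, the empty minor being one. Under this distribution, $\P(i\in T)=(M(\Id+M)^{-1})_{ii}$. See \cite[Section 2]{KT}.

\paragraph{Filters.} A nonzero function $A$ in the Hardy space $\mathbb H^2$ factors as $\Theta O$, where $|\Theta|=1$ almost everywhere on the circle and $O$ is outer with $O(0)=g>0$ \cite{Garnett}. The Szeg\H{o}--Kolmogorov theorem gives $\sigma_k\downarrow g$ \cite{Bingham}. The squared distance from $z^i$ to $\Theta\mathbb H^2$ is $\sum_{k>i}\theta_k^2$, so $\sum k\theta_k^2$ is the codimension of $\Theta\mathbb H^2$ in $\mathbb H^2$. This codimension is finite exactly when $\Theta$ is a finite Blaschke product. In that case $\Theta$ is analytic beyond the closed disc, and the $\theta_k$ decay geometrically.

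\end{document}
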